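# An algorithmic characterization of P-matricity from a single right-hand side

Claude

*Autonomous unpublished manuscript*

Ben Gharbia and Gilbert proved that a nondegenerate matrix $M$ of order $n$ is a **P**-matrix exactly when, for every $q\in\mathbb R^n$, the Newton-min algorithm for the problem $0\le x\perp(Mx+q)\ge0$ has no cycle of length two. We show that one vector $q$ is enough if the signs imposed on the variables are allowed to change. Fix any $q$ for which the problem has $2^n$ distinct nodes; this excludes only finitely many hyperplanes. Then $M$ is a **P**-matrix if and only if the algorithm has no 2-cycle on any of the $2^n$ orthants. This holds if and only if, on the original problem, the steps taken from distinct nodes exchange distinct index sets. The number $2^n$ is optimal: for $n\ge2$, any smaller list of problems, fixed in advance and with right-hand sides free of zero components, misses an open set of matrices that are not **P**-matrices. The sign changes are also needed: for $n\ge3$, no finite set of vectors $q$ fixed in advance suffices on the nonnegative orthant. Finally, unless P = NP, no sufficient list of problems can be computed from $M$ in polynomial time.

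**Keywords:** cycling, linear complementarity problem, Newton-min algorithm, **P**-matrix, test set, unique sink orientation.

**AMS Subject Classification:** 15B99, 49M15, 65K15, 68Q17, 90C33.

**Table of contents**

1. Introduction
2. The Newton-min algorithm on an orthant
3. Characterization by a single vector
4. On the size of a test
5. Tests that depend on the matrix

Conclusion, References

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* [4] asks for $x\in\mathbb R^n$ such that
$$\mathrm{LCP}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$
The matrix $M$ is *nondegenerate* if its principal minors $\det M_{II}$, $I\subset[\![1,n]\!]:=\{1,\dots,n\}$, are nonzero. It is a **P**-*matrix*, written $M\in\mathbf P$, if they are positive. The empty minor is 1. The **P**-matrices are those for which the problem has exactly one solution for each $q$ [12]. With $u\cdot v$ denoting the componentwise product, one also has [6]
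$$M\in\mathbf P\iff\text{the only $d$ with $d\cdot(Md)\le0$ is $d=0$.}\tag{1.1}$$

Throughout, $M$ is nondegenerate and $w:=Mx+q$. We write $e$ for the vector of ones, $e^i$ for the $i$th unit vector, and $I\triangle J$ for the symmetric difference of two sets.

**Definition 1.1 (node, 2-cycle)** The *node* $x^{(I)}$ associated with $I\subset[\![1,n]\!]$ is the unique solution of $x_{I^c}=0$, $w_I=0$. The *Newton-min algorithm* moves from $x$ to $x^{(\mathcal S(x))}$, where $\mathcal S(x):=\{i:x_i>w_i\}$. A *2-cycle* is an unordered pair of distinct points, each of which is sent to the other. □

The algorithm can cycle for a **P**-matrix when $n\ge3$ [1], but not with period two. Ben Gharbia and Gilbert showed that this property identifies the class. Their result was stated in [2], and its proof was repaired in [3; theorem 4.2].

**Theorem 1.2 (Ben Gharbia and Gilbert)** *A nondegenerate matrix $M$ is in $\mathbf P$ if and only if, for every $q\in\mathbb R^n$, the Newton-min algorithm has no 2-cycle on $\mathrm{LCP}(M,q)$.*

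This criterion involves a continuum of problems. The vector $q$ that reveals a matrix $M\notin\mathbf P$ is built in [3; proposition 4.4] from a negative minor, which must therefore be known beforehand. We ask whether $q$ can be chosen first, and how many problems must then be examined. We obtain the following answers.

- Any single $q$ with $2^n$ distinct nodes is enough, provided the problem is considered on the $2^n$ orthants. The criterion can also be read on the single problem $\mathrm{LCP}(M,q)$, and the 2-cycles can be counted exactly (theorem 3.2).
- If all vectors $q$ are kept, as in theorem 1.2, the starting point can be prescribed instead (proposition 3.5).
- For $n\ge2$ and vectors without zero components, a list fixed in advance needs at least $2^n$ problems and at least $2^{n-1}/n$ different orthants (theorem 4.3). For $n\ge3$, no finite set of vectors, with or without zero components, can replace $\mathbb R^n$ in theorem 1.2 (proposition 4.4).
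- Unless P = NP, no sufficient list can be computed from $M$ in polynomial time (theorem 5.1).

The closest earlier result, after theorem 1.2, is due to Stickney and Watson [13]. For a **P**-matrix and a generic $q$, the complementary basic solutions take each sign pattern exactly once. In today's language they define a unique sink orientation of the cube, a property that amounts to bijectivity on *every face* [14]. Theorem 3.2 contains the converse statement that bijectivity on the whole cube, for one generic $q$, already forces $M\in\mathbf P$. We have not found this converse in the literature.

Several ingredients are borrowed. Examining a matrix through its $2^n$ sign changes is a classical idea, used in particular by Rohn [11] for interval matrices. Finite sets of test vectors, for uniqueness of the solution rather than for cycling, were considered by Murty [9] and Tamir [15]; we do not use their results. Gordon and Shu [8] study how to convert various certificates of $M\notin\mathbf P$ into one another. Recognizing **P**-matrices is co-NP-complete [5], and section 5 encodes the maximum cut problem in the spirit of [10, 5].

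Section 2 describes the algorithm on an arbitrary orthant. Section 3 proves the characterization. Sections 4 and 5 give the lower bounds, first for lists that do not depend on $M$ and then for lists that do.

## 2 The Newton-min algorithm on an orthant

Let $\Sigma:=\{-1,1\}^n$. We identify $s\in\Sigma$ with the orthant $\{x:s\cdot x\ge0\}$ and consider
$$\mathrm{LCP}_s(M,q):\qquad 0\le(s\cdot x)\perp(s\cdot w)\ge0 .$$
With $S:=\operatorname{Diag}(s)$, this is $\mathrm{LCP}(SMS,Sq)$ in the variable $Sx$, and $SMS$ has the same principal minors as $M$. In the variable $x$ the nodes do not depend on $s$, and the Newton-min step reads
$$x\mapsto x^{(\mathcal S_s(x))},\qquad\mathcal S_s(x):=\{i:s_i(x_i-w_i)>0\}.$$
The original problem corresponds to $s=e$.

Put $w^{(I)}:=Mx^{(I)}+q$ and $c^{(I)}:=x^{(I)}+w^{(I)}$. Thus $c^{(I)}_i$ equals $x^{(I)}_i$ for $i\in I$ and $w^{(I)}_i$ for $i\notin I$. We have $A_Ic^{(I)}=q$, where $A_I$ is the nonsingular matrix whose $i$th column is $-Me^i$ for $i\in I$ and $e^i$ otherwise.

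As in [3; section 5], $\mathcal Q(M)$ denotes the set of vectors $q$ for which the $2^n$ nodes are distinct. If $c^{(I)}_i=0$, then $x^{(I)}=x^{(I\triangle\{i\})}$. If no $c^{(I)}$ has a zero component, the nodes have distinct supports. Hence
$$q\in\mathcal Q(M)\iff\text{no vector $c^{(I)}$ has a zero component.}\tag{2.1}$$

For fixed $M$, the complement of $\mathcal Q(M)$ is therefore a union of at most $n2^n$ hyperplanes. A vector in $\mathcal Q(M)$ has no zero component, since $c^{(\varnothing)}=q$. Conversely, a vector without zero components is in $\mathcal Q(M)$ for almost every $M$. Indeed, each $(\det A_I)\,c_i^{(I)}$ is a polynomial in $M$ that does not vanish at the identity matrix.

**Definition 2.1 (label, exchange set)** Let $q\in\mathcal Q(M)$. The *label* of $I$ is $\ell(I):=\operatorname{sgn}c^{(I)}\in\Sigma$. Its *exchange set* is $\mathcal E(I):=I\triangle\mathcal S(x^{(I)})$, the set of indices whose status is changed by the step from $x^{(I)}$ on $\mathrm{LCP}(M,q)$. □

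Let $\sigma^I\in\Sigma$ be equal to $-1$ on $I$ and to $1$ elsewhere. Note that $\sigma^I\cdot\sigma^J=\sigma^{I\triangle J}$.

**Lemma 2.2 (labels determine the iteration)** *Let $M$ be nondegenerate and $q\in\mathcal Q(M)$.*

1. *On the orthant $s$, the algorithm sends $x^{(I)}$ to $x^{(J)}$ if and only if $\ell(I)=s\cdot\sigma^{I\triangle J}$. In particular, $\ell(I)=\sigma^{\mathcal E(I)}$.*
2. *For $I\ne J$, the pair $\{x^{(I)},x^{(J)}\}$ is a 2-cycle on some orthant if and only if $\ell(I)=\ell(J)$. This orthant is then unique and is given by*
$$s=\ell(I)\cdot\sigma^{I\triangle J}.\tag{2.2}$$
3. *The solutions of $\mathrm{LCP}_s(M,q)$ are the nodes $x^{(I)}$ with $\ell(I)=s$.*

PROOF. 1) The nodes are distinct, so the step ends at $x^{(J)}$ if and only if $J=\mathcal S_s(x^{(I)})$. At $x^{(I)}$, the difference $x_i-w_i$ equals $c^{(I)}_i$ if $i\in I$ and $-c^{(I)}_i$ otherwise. In both cases, $i\in I\triangle\mathcal S_s(x^{(I)})$ if and only if $s_i\ell_i(I)=-1$.

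2) Apply point 1 to $(I,J)$ and to $(J,I)$.

3) A solution is the node associated with its support. The node $x^{(I)}$ is a solution if and only if $s\cdot c^{(I)}\ge0$. □

## 3 Characterization by a single vector

By lemma 2.2, two equal labels produce a 2-cycle. We do not construct equal labels. We show instead that some label is absent, and then count.

**Lemma 3.1 (an infeasible orthant)** *Let $M\notin\mathbf P$ be nondegenerate and let $q\in\mathcal Q(M)$. Then there is an $s\in\Sigma$ for which the system $s\cdot x\ge0$, $s\cdot(Mx+q)\ge0$ has no solution.*

PROOF. Take $I$ minimal for inclusion with $\det M_{II}<0$. Pick $i\in I$ and put $J:=I\setminus\{i\}$. Then
$$\mu:=M_{ii}-M_{iJ}M_{JJ}^{-1}M_{Ji}=\frac{\det M_{II}}{\det M_{JJ}}<0.\tag{3.1}$$
Define $y$ by $y_i=1$, $y_J^{\mathsf T}=-M_{iJ}M_{JJ}^{-1}$ and $y_{I^c}=0$. We have $(M^{\mathsf T}y)_J=0$ and $(M^{\mathsf T}y)_i=\mu$, so that $y\cdot(M^{\mathsf T}y)\le0$. Moreover, by (2.1),
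$$y^{\mathsf T}q=q_i-M_{iJ}M_{JJ}^{-1}q_J=c^{(J)}_i\ne0 .$$
Replacing $y$ by $-y$ if necessary, we get $y^{\mathsf T}q<0$, and still $y\cdot(M^{\mathsf T}y)\le0$. The last inequality lets us choose $s\in\Sigma$ with $s\cdot y\ge0$ and $s\cdot(M^{\mathsf T}y)\le0$. A solution $x$ of the system would give
$$0\le y^{\mathsf T}(Mx+q)=(M^{\mathsf T}y)^{\mathsf T}x+y^{\mathsf T}q<0,$$
which is impossible. □

**Theorem 3.2 (P-matricity from one vector)** *Let $M$ be nondegenerate and fix any $q\in\mathcal Q(M)$. The following conditions are equivalent:*

- *(i) $M\in\mathbf P$,*
- *(ii) for each $s\in\Sigma$, the Newton-min algorithm has no 2-cycle on $\mathrm{LCP}_s(M,q)$,*
- *(iii) the exchange sets of the single problem $\mathrm{LCP}(M,q)$ are pairwise distinct,*
- *(iv) for each $s\in\Sigma$, $\mathrm{LCP}_s(M,q)$ has at most one solution,*
- *(v) for each $s\in\Sigma$, $\mathrm{LCP}_s(M,q)$ has at least one solution.*

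*More precisely, let $\nu_s$ be the number of solutions of $\mathrm{LCP}_s(M,q)$, and let $N$ be the total number of 2-cycles on the $2^n$ orthants. Then*
$$N=\frac12\sum_{s\in\Sigma}(\nu_s-1)^2\ \ge\ \big|\{s\in\Sigma:\nu_s=0\}\big|.\tag{3.2}$$

PROOF. [(ii) ⇔ (iii) ⇔ (iv) ⇔ (v)] By lemma 2.2, each of (ii), (iii) and (iv) says that $\ell$ is injective, while (v) says that $\ell$ is surjective. The domain and the codomain of $\ell$ both have $2^n$ elements.

[(i) ⇒ (iv)] This is the classical direction. Let $x$ and $x'$ be two solutions, with associated vectors $w$ and $w'$, and put $d:=x-x'$. Then
$$d\cdot(Md)=-(s\cdot x)\cdot(s\cdot w')-(s\cdot x')\cdot(s\cdot w)\le0,$$
so $d=0$ by (1.1).

[(v) ⇒ (i)] This follows from lemma 3.1.

[(3.2)] By lemma 2.2, $N=\sum_s\binom{\nu_s}{2}$ and $\sum_s(\nu_s-1)=0$. The equality follows from $2\binom\nu2=(\nu-1)^2+(\nu-1)$. For the inequality, use $\binom\nu2\ge(\nu-1)^+$ and $\sum_s(\nu_s-1)^+=\sum_s(1-\nu_s)^+$. □

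For example, take $M=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}$ and $q=e$. The labels of $\varnothing$, $\{1\}$, $\{2\}$ and $\{1,2\}$ are $(1,1)$, $(-1,1)$, $(1,-1)$ and $(1,1)$. The only 2-cycle is $\{0,e\}$, and it occurs on the orthant $s=-e$.

**Remark 3.3 (choice of $q$)** Let $q(\theta):=(1,\theta,\dots,\theta^{n-1})$. For this vector, each $c_i^{(I)}$ is a nonzero polynomial in $\theta$ of degree less than $n$. So the one vector $q(\pi)$ serves for every rational nondegenerate matrix. Also, among any $n^22^n$ distinct values of $\theta$, one gives a vector of $\mathcal Q(M)$. Since **P**-matrices never have 2-cycles, the corresponding finite list of problems decides **P**-matricity for every nondegenerate matrix of order $n$. □

**Counter-example 3.4 (a condition on $q$ is needed)** Let $M=\operatorname{Diag}(1,-1)$ and $q=(1,0)$. On every orthant, the step is a constant map, so there is no 2-cycle. Yet $M\notin\mathbf P$. □

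Theorem 3.2 fixes $q$ and leaves the starting point free. One can also do the opposite, without leaving the nonnegative orthant. The proof adapts the construction of [3; proposition 4.4].

**Proposition 3.5 (prescribed starting points)** *Let $M\notin\mathbf P$ be nondegenerate and let $X\subset\mathbb R^n$ be bounded. There is a $q$ such that, on $\mathrm{LCP}(M,q)$, the first iterate computed from any point of $X$ belongs to a 2-cycle.*

PROOF. Take $I$, $i$, $J$ and $\mu$ as in (3.1). By minimality of $I$, the matrix $M_{JJ}$ is a **P**-matrix or is empty. Hence there is a $u>0$ with $M_{JJ}u>0$ [4; section 3.3]. Put $q_J:=-M_{JJ}u$ and $q_i:=-M_{iJ}u-\eta$, with $\eta>0$. Then
$$x^{(J)}_J=u,\qquad w^{(J)}_i=-\eta,\qquad x^{(I)}_i=\eta/\mu<0,\qquad x^{(I)}_J=u-(\eta/\mu)M_{JJ}^{-1}M_{Ji}.$$
Choose $\eta$ so small that $x^{(I)}_J>0$ and $q_i\ne0$. Next choose $q_{I^c}>0$ so large that $w_{I^c}>0$ at both nodes. We obtain $\mathcal S(x^{(J)})=I$ and $\mathcal S(x^{(I)})=J$, with $x^{(I)}\ne x^{(J)}$.

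These properties persist when $q$ is replaced by $\lambda q$ with $\lambda>0$. For large $\lambda$ and every $x\in X$,
$$\mathcal S(x)=\{k:x_k-(Mx)_k>\lambda q_k\}=\{k:q_k<0\},$$
and this set is $I$ or $J$. □

In theorem 1.2 it is therefore enough to observe three iterations from one point chosen in advance.

## 4 On the size of a test

**Definition 4.1 (test)** A *test* is a finite set $\mathcal T$ of pairs $(s,q)\in\Sigma\times\mathbb R^n$ in which no $q$ has a zero component. It *misses* a nondegenerate matrix $M\notin\mathbf P$ if none of the problems $\mathrm{LCP}_s(M,q)$, $(s,q)\in\mathcal T$, has a 2-cycle. □

By theorem 3.2, the test $\Sigma\times\{q\}$ has $2^n$ elements and misses only a set of measure zero. To show that no smaller test does so, we use matrices that have exactly one 2-cycle for each vector of the test.

Let $n\ge2$, fix an index $h$, and put $R:=[\![1,n]\!]\setminus\{h\}$. Let $a,b\in\mathbb R^R$ have no zero components, and put $\gamma_j:=a_jb_j$. With the index $h$ placed first, define
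$$M(\delta):=\begin{pmatrix}\sum_{j\in R}\gamma_j^+-\delta&b^{\mathsf T}\\a&\mathrm{Id}\end{pmatrix},\qquad Y^*:=\{j\in R:\gamma_j>0\},\qquad I^*:=Y^*\cup\{h\}.$$
For $Y\subset R$, put
$$f(Y):=\sum_{j\in Y\triangle Y^*}|\gamma_j|,\qquad r(Y):=q_h-\sum_{j\in Y}b_jq_j .$$
The principal minor of $M(\delta)$ on $Y$ is $1$, and the one on $Y\cup\{h\}$ is $f(Y)-\delta$. Eliminating $x_Y$ gives
$$\begin{aligned}
&I=Y:&&x_h^{(I)}=0,\quad c^{(I)}_h=r(Y),\\
&I=Y\cup\{h\}:&&x_h^{(I)}=c^{(I)}_h=-r(Y)/(f(Y)-\delta),\\
&\text{in both cases:}&&c^{(I)}_j=\sigma^Y_j\,\big(q_j+a_jx^{(I)}_h\big)\quad(j\in R).
\end{aligned}\tag{4.1}$$

We call $(a,b)$ *regular* for a test if $r(Y)\ne0$ and $q_jf(Y)-a_jr(Y)\ne0$ for all $Y\subset R$, all $j\in R$ and all vectors $q$ of the test. On each open orthant of the $(a,b)$-space, these expressions are polynomials. They contain the nonzero terms $q_h$ and $-q_ha_j$ respectively. Regular pairs are therefore dense.

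**Lemma 4.2 (exactly one 2-cycle)** *Let $(a,b)$ be regular for a test and let $\delta>0$ be small enough. Then $M(\delta)$ is nondegenerate and not in $\mathbf P$. For each vector $q$ of the test, the following holds.*

1. *We have $q\in\mathcal Q(M(\delta))$, and the labels of the sets $I\ne I^*$ are given by (4.1) with $\delta=0$.*
2. *We have $\ell(I^*)=\rho\tau$, where $\rho:=\operatorname{sgn}r(Y^*)$, $\tau_h:=1$ and $\tau_j:=-\operatorname{sgn}b_j$ for $j\in R$.*
3. *Exactly one set $I\ne I^*$, called the partner, has the label $\rho\tau$. The only orthant with a 2-cycle is*
$$s=\rho\,\tau\cdot\sigma^{I\triangle I^*}.\tag{4.2}$$

PROOF. For small $|\delta|>0$, the minor on $I^*$ is $-\delta$ and all other principal minors are positive. Point 1 follows from (4.1), regularity and continuity, for either sign of $\delta$. At $I^*$ we have $x_h=r(Y^*)/\delta$, which dominates every $q_j$ in (4.1). Since $\sigma_j^{Y^*}=-\operatorname{sgn}\gamma_j$, we get $\ell(I^*)=(\operatorname{sgn}\delta)\,\rho\tau$. This proves point 2.

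For small $\delta<0$, the matrix is in $\mathbf P$, so its label map is bijective by theorem 3.2. Hence the sets $I\ne I^*$ take each label other than $-\rho\tau$ exactly once. They keep these labels for small $\delta>0$. The only two equal labels are then those of $I^*$ and its partner, and (4.2) is (2.2). □

**Theorem 4.3 (lower bounds for tests)** *Let $n\ge2$. If a test has fewer than $2^n$ elements, or involves fewer than $2^{n-1}/n$ different orthants, then it misses a nonempty open set of matrices.*

PROOF. Suppose that $\mathcal T$ misses no nonempty open set. For a matrix $M(\delta)$ as in lemma 4.2, the signs of the minors and all the labels are unchanged under small perturbations of the matrix. So $\mathcal T$ does not miss $M(\delta)$: *some $(s,q)\in\mathcal T$ satisfies (4.2).*

We apply this to three choices of $(a,b)$. In each of them, the partners are identified by finitely many strict inequalities. We may therefore perturb $(a,b)$ to make it regular, and then take $\delta$ small.

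1) *Every nonempty set $I^*$ equals $\{j:s_jq_j<0\}$ for some $(s,q)\in\mathcal T$.*

Choose $h\in I^*$. Choose $b$ so small that $\operatorname{sgn}r(Y)=\operatorname{sgn}q_h$ for all $Y$ and all vectors of the test. Choose the signs of $a$ so that $Y^*=I^*\setminus\{h\}$. By (4.1), $\ell(Y)=\sigma^Y\cdot\operatorname{sgn}q$ for every $Y\subset R$. Since $\rho=\operatorname{sgn}q_h$, one of these labels is $\rho\tau$, so the partner is a set $Y\subset R$. Then (4.2) gives $s=\ell(Y)\cdot\sigma^Y\cdot\sigma^{I^*}=\sigma^{I^*}\cdot\operatorname{sgn}q$, as claimed.

2) *The partner when all $\gamma_j$ are negative.*

In this case $I^*=\{h\}$, $\rho=\operatorname{sgn}q_h$ and $\operatorname{sgn}a_j=\tau_j$. Put $z_j:=\rho q_j/a_j$, so that
$$\rho\,r(Y)=|q_h|+\sum_{j\in Y}|\gamma_j|z_j .$$
With $\xi:=\rho x_h^{(I)}$, formula (4.1) gives $\ell_j(I)=\rho\tau_j\sigma_j^Y\operatorname{sgn}(z_j+\xi)$ for $j\in R$. Therefore:

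- (a) $Y$ is the partner if $Y=\{j:z_j<0\}$ and $\rho\,r(Y)>0$;
- (b) $Y\cup\{h\}$, with $Y\ne\varnothing$, is the partner if $\xi=-\rho\,r(Y)/\sum_{j\in Y}|\gamma_j|$ is positive and $Y=\{j:z_j+\xi<0\}$.

3) *The number of orthants.*

Fix any $\tau\in\Sigma$ with $\tau_h=1$. Choose $a$ with $\operatorname{sgn}a_j=\tau_j$ such that, for each vector of the test, the numbers $|q_j/a_j|$ are pairwise distinct. Take $b_j:=-K\tau_j$ with $K$ large.

If all $z_j$ are positive, the partner is $\varnothing$ by (a). Otherwise, let $z_k<0$ be the smallest of them. For $Y=\{k\}$ we have $\xi=-z_k-|q_h|/|\gamma_k|$. When $K$ is large, $\xi>0$, $z_k+\xi<0$, and $z_j+\xi>0$ for $j\ne k$. The partner is then $\{h,k\}$ by (b).

In both cases, $I\triangle I^*$ is a singleton. By (4.2), the test contains an orthant of the form $\pm\tau\cdot\sigma^{\{i\}}$ with $i\in[\![1,n]\!]$. A given orthant has this form for at most $n$ of the $2^{n-1}$ vectors $\tau$. The test thus involves at least $2^{n-1}/n$ orthants.

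4) *Fix $k\in R$. For each $\kappa\in\{-1,1\}$, some $(s,q)\in\mathcal T$ satisfies $s_hs_k=-\kappa$ and $s_jq_j>0$ for all $j\in R$.*

Let $\eta>0$ be small. Take $a_k:=\kappa$ and $b_k:=-\kappa/\eta$. For $j\in R\setminus\{k\}$, take $a_j:=\eta$ and $b_j:=-\eta$. Then $\tau_k=\kappa$, $|\gamma_k|=1/\eta$, and $z_k$ does not depend on $\eta$. For $j\ne k$, we have $|\gamma_j|=\eta^2$ and $|z_j|=|q_j|/\eta$. Put $Y:=\{j:z_j<0\}$.

If $z_k>0$, then $\rho\,r(Y)=|q_h|+O(\eta)>0$, and the partner is $Y$ by (a). If $z_k<0$, the number $\xi$ in (b) satisfies
$$z_k+\xi=-\frac{|q_h|+\sum_{j\in Y\setminus\{k\}}|\gamma_j|(z_j-z_k)}{\sum_{j\in Y}|\gamma_j|}=-\eta|q_h|+O(\eta^2).$$
Hence $z_k+\xi<0$ and $\xi>0$. Also $\xi$ stays bounded, so $z_j+\xi$ has the sign of $z_j$ for $j\ne k$. The partner is $Y\cup\{h\}$ by (b).

In both cases, (4.2) gives $s_j=\rho\tau_j\operatorname{sgn}z_j=\operatorname{sgn}q_j$ for $j\in R$, and $s_h=-\rho\operatorname{sgn}z_k$. So $s_hs_k=-\tau_k=-\kappa$.

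5) *The number of elements.*

Fix $h$. Step 1, applied to the nonempty sets other than $\{h\}$, gives $2^n-2$ distinct elements of $\mathcal T$. Each of them has $s_jq_j<0$ for some $j\ne h$. Step 4 gives two distinct elements without this property. Hence $|\mathcal T|\ge2^n$. □

The first bound is attained by theorem 3.2. The second is within a factor $n$ of the best possible. Indeed, $x\mapsto-x$ carries the iteration for $(s,q)$ to the iteration for $(-s,-q)$, so $2^{n-1}$ orthants and the two vectors $\pm q$ suffice.

We now return to the nonnegative orthant and allow arbitrary vectors. Nodes may then coincide, and labels are no longer available.

**Proposition 4.4 (no finite version of theorem 1.2)** *Let $n\ge3$ and let $Q\subset\mathbb R^n$ be finite. There is a nondegenerate $M\notin\mathbf P$ such that the Newton-min algorithm has no 2-cycle on $\mathrm{LCP}(M,q)$ for any $q\in Q$.*

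PROOF. It is enough to treat $n=3$. For larger $n$, apply that case to the projection of $Q$ on the first three coordinates, and append an identity diagonal block. The algorithm acts blockwise, and its step is constant on the added block.

For $0<\delta<1$, let
$$B(\delta):=\begin{pmatrix}6-\delta&3&3\\3&2&1\\3&1&2\end{pmatrix},\qquad v:=(1,-1,-1).$$
The proper principal minors of $B(\delta)$ and of $B(0)$ are positive, and $\det B(\delta)=-3\delta$. The matrix $B(0)$ is positive semidefinite with kernel $\mathbb Rv$.

We take $M:=DB(\delta)$ with $D:=\operatorname{Diag}(1,K,K^2)$. The problems $\mathrm{LCP}(M,q)$ and $\mathrm{LCP}(B(\delta),p)$, where $p:=D^{-1}q$, have the same nodes and the same steps from these nodes. Fix $K$ so large that every nonzero $q\in Q$ satisfies
$$v^{\mathsf T}p\ne0,\qquad\text{and}\qquad q<0\ \Rightarrow\ |p_1|>2|p_2|>4|p_3|.\tag{4.3}$$

Suppose that 2-cycles $\{x,x'\}$ occur for a sequence $\delta\downarrow0$. Passing to a subsequence, we may assume that $q$, $I:=\mathcal S(x')$ and $J:=\mathcal S(x)$ are fixed. Then $x=x^{(I)}$, $x'=x^{(J)}$, $I\ne J$ and $q\ne0$. Write $w:=B(\delta)x+p$, $w':=B(\delta)x'+p$ and $d:=x'-x\neq0$.

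On $I\cap J$ we have $w'-w=0$, and outside $I\cup J$ we have $d=0$. For $i\in J\setminus I$, we have $x_i=0>w_i$ and $x'_i\le0=w'_i$. The symmetric relations hold on $I\setminus J$. Hence $d\cdot(B(\delta)d)\le0$. The proper principal submatrices of $B(\delta)$ are in $\mathbf P$, so (1.1) forces $I\cup J=\{1,2,3\}$.

*Case 1: neither $I$ nor $J$ is $\{1,2,3\}$.* Both nodes converge as $\delta\downarrow0$. In the limit, $d^{\mathsf T}B(0)d\le0$, so $B(0)d=0$ and $w=w'$. This common vector vanishes on $I\cup J$, so $p=-B(0)x$. Then $v^{\mathsf T}p=0$, contradicting (4.3).

*Case 2: $J=\{1,2,3\}$, which by symmetry is the remaining case.* From $B(\delta)x'=-p$ and $v^{\mathsf T}B(\delta)=-\delta(e^1)^{\mathsf T}$, we get $x'_1=v^{\mathsf T}p/\delta$. The last two rows then give $\delta x'\to(v^{\mathsf T}p)\,v$. So $I$ is $\{1\}$ or $\{2,3\}$.

Since $\mathcal S(x)=\{1,2,3\}$, we have $x_I>0$ and $w_{I^c}<0$. Hence $p=w-B(\delta)x<0$. If $I=\{1\}$, then $|p_1|<6x_1<2|p_2|$. If $I=\{2,3\}$, then $|p_2|=2x_2+x_3<2(x_2+2x_3)=2|p_3|$. Both conclusions contradict (4.3).

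So every small enough $\delta>0$ gives a suitable matrix. □

## 5 Tests that depend on the matrix

If the list of problems may depend on $M$, one problem suffices, by theorem 1.2. The next result shows that such a problem is hard to find. This is not an immediate consequence of [5], since the list is not required to come with the starting point of a cycle.

**Theorem 5.1 (no efficiently computable test)** *Suppose that a polynomial-time algorithm maps each nondegenerate rational matrix $M$ to a list of pairs $(s,q)\in\Sigma\times\mathbb Q^n$. Suppose also that, whenever $M\notin\mathbf P$, one of the listed problems $\mathrm{LCP}_s(M,q)$ has a 2-cycle. Then* P = NP.

PROOF. Deciding whether a graph $(V,E)$ has a cut with at least $k$ edges is NP-complete [7]. Let $F$ be the set of the $2|E|$ oriented edges. Let $A\in\mathbb R^{F\times V}$ have the row $(e^i-e^{i'})^{\mathsf T}$ for the oriented edge $(i,i')$. On the variables $x=(t,y,z)\in\mathbb R\times\mathbb R^V\times\mathbb R^F$, where $t$ has index $0$, define
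$$M:=\begin{pmatrix}k-\tfrac12&0&-e^{\mathsf T}\\-e&\mathrm{Id}&0\\0&-A&\mathrm{Id}\end{pmatrix}.$$

1) *The matrix encodes the cut problem.* For $Y\subset V$ and $Z\subset F$, the principal minor on $Y\cup Z$ is $1$. The one on $\{0\}\cup Y\cup Z$ is
$$k-\tfrac12-\sum_{j\in Z}\sum_{i\in Y}A_{ji},$$
which is never zero. For fixed $Y$, the maximum of the double sum over $Z$ is the number of edges between $Y$ and $V\setminus Y$. So $M$ is nondegenerate, and $M\notin\mathbf P$ if and only if some cut has at least $k$ edges.

2) *For this $M$ and any given $(s,q)$, the 2-cycles can be found in polynomial time.* At every point $x$,
$$x_i-w_i=t-q_i\quad(i\in V),\qquad x_j-w_j=(Ay)_j-q_j\quad(j\in F).$$
Hence $\mathcal S_s(x)\cap V=Y(t):=\{i\in V:s_i(t-q_i)>0\}$. This set takes at most $2|V|+1$ values.

Let $x'=(t',y',z')$ be the iterate following $x$, and put $Y:=Y(t)$. Then $y'_i=t'-q_i$ for $i\in Y$, and $y'_i=0$ otherwise. For fixed $Y$, the set $\mathcal S_s(x')\setminus\{0\}$ is thus determined by the signs of $|V|+|F|$ affine functions of the scalar $t'$. It takes at most $2(|V|+|F|)+1$ values, which are obtained by sorting the roots of these functions.

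Allowing both choices for the index $0$, we obtain in polynomial time a list of index sets whose nodes include every second iterate. In particular, they include every point of a 2-cycle. It remains to perform two exact steps from each of these nodes.

3) *The reduction.* Run the supposed algorithm on $M$, and apply step 2 to each pair it returns. If $M\notin\mathbf P$, a 2-cycle is found. If $M\in\mathbf P$, none is found, by theorem 1.2 applied to the matrices $SMS$. By step 1, this decides the cut problem in polynomial time. □

## Conclusion

For a nondegenerate matrix, the continuum of right-hand sides in the characterization of Ben Gharbia and Gilbert can be replaced by any one vector with $2^n$ distinct nodes. One may either compare the exchange sets of that single problem or look for 2-cycles on its $2^n$ orthants. For $n\ge2$, no shorter fixed list of problems with right-hand sides free of zero components works for almost all matrices. For $n\ge3$, no finite fixed list on the nonnegative orthant works for all matrices.

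Two questions remain open. When any finite number of vectors without zero components is allowed, the least number of orthants needed is only located between $2^{n-1}/n$ and $2^{n-1}$. We also do not know whether vectors with zero components, used on several orthants, can bring the number of problems below $2^n$ for large $n$.
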